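# A short proof of a well-posedness theorem for vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Bianchi, Kassay and Pini proved that a cone-concave vector equilibrium problem on a closed convex subset of $\mathbb{R}^m$, with a nonempty bounded solution set, is M-well-posed under suitable continuity, boundedness and nonvanishing assumptions. We give a short and self-contained proof of their theorem. An unbounded maximizing sequence would produce a nonzero translation carrying the solution set into itself, which is impossible. The argument also shows that the nonvanishing assumption can be omitted when the ordering cone is pointed. An example shows that it cannot be omitted for arbitrary cones.

**Keywords** Vector equilibrium problems · Well-posedness · Maximizing sequences · Recession directions

**Mathematics Subject Classification (2000)** 49K40 · 90C31

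## 1 Introduction

Throughout, $D$ is a closed convex subset of $\mathbb{R}^m$, $Y$ is a real topological vector space, $K\subseteq Y$ is a closed convex cone, and $K_0=K\setminus\{0\}$. A function $f:D\times D\to Y$ that vanishes on the diagonal determines the vector equilibrium problem of finding $s\in D$ with

$$f(s,z)\notin -K_0,\qquad \forall z\in D. \tag{VEP}$$

Its solution set is denoted by $S$. The role of a gap function is played by the map $\phi:D\to 2^Y$ that assigns to $x$ the minimal elements of $f(x,D)$:

$$\phi(x)=\{y\in f(x,D):\ (f(x,D)-y)\cap(-K_0)=\emptyset\}.$$

Since $0=f(x,x)\in f(x,D)$, the definitions give

$$x\in S\iff 0\in\phi(x). \tag{1.1}$$

Bianchi et al. (2009) used $\phi$ to define M-well-posedness of (VEP). Their main result, Theorem 1 of that paper, gives sufficient conditions for it in a concave setting, and extends a theorem of Miglierina and Molho (2003) on convex vector optimization. For related results, see Deng (2003) on vector optimization and Lin (2013) on set equilibrium problems.

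The only proof of this theorem known to us is the original one. It follows the segments joining a solution to the terms of an unbounded maximizing sequence, and studies the points where they cross the boundary of $S+\varepsilon B$, with $B$ the open unit ball. We keep the idea of using concavity on these segments, but dispense with the auxiliary set and its crossing points. Instead, we show that a limiting direction $d$ of the sequence satisfies $S+d\subseteq S$.

Passing to a limiting direction is a classical device of convex analysis (see Rockafellar 1970, Sect. 8, and Sect. 27 for minimizing sequences). It has been applied to the existence and boundedness of solutions of vector equilibrium problems, for instance by Ansari and Flores-Bazán (2006) and Lee and Bu (2006). No result of these works is needed below.

Section 2 contains the definitions and one elementary fact about set-valued maps. The theorem is proved in Sect. 3. In Sect. 4 we remove one of its assumptions for pointed cones.

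## 2 Maximizing sequences and closed graphs

The first two definitions are those of Bianchi et al. (2009), written for $\mathbb{R}^m$.

**Definition 1** A sequence $\{x_n\}\subset D$ is *maximizing* if every neighborhood of $0$ in $Y$ meets $\phi(x_n)$ for all large $n$.

Subsequences of a maximizing sequence are clearly maximizing.

**Definition 2** Problem (VEP) is *M-well-posed* if $S\neq\emptyset$ and $\operatorname{dist}(x_n,S)\to0$ for every maximizing sequence $\{x_n\}$.

A map $T:D\to2^Y$ is *upper Hausdorff continuous* if, for each $x\in D$ and each neighborhood $V$ of $0$ in $Y$, one has $T(x')\subseteq T(x)+V$ for all $x'\in D$ near $x$. A function $h:D\to Y$ is *$K$-upper continuous* if, in the same way, $h(x')\in h(x)+V-K$ for all $x'\in D$ near $x$. It is *$K$-concave* if

$$(1-t)h(x)+th(x')\in h\big((1-t)x+tx'\big)-K,\qquad \forall x,x'\in D,\ t\in[0,1].$$

A sequence $\{y_n\}\subset Y$ is *bounded* if every neighborhood of $0$ absorbs it. In that case $t_ny_n\to0$ whenever $t_n\to0$.

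**Remark 1** If $h$ is $K$-upper continuous, then $x\mapsto h(x)-K$ is upper Hausdorff continuous with closed values, because $K+K=K$ and $K$ is closed.

Thus the following standard closed graph property covers both continuity assumptions of the theorem.

**Proposition 1** *Let $T:D\to2^Y$ be upper Hausdorff continuous with closed values, and let $x_n\to x$ in $D$. If every neighborhood of $y\in Y$ meets $T(x_n)$ for all large $n$, then $y\in T(x)$.*

*Proof* Let $V$ be a neighborhood of $0$. For large $n$, the set $y+V$ meets $T(x_n)\subseteq T(x)+V$, so $y\in T(x)+V-V$. The sets $V-V$ form a local base at $0$, hence $y\in\operatorname{cl}T(x)=T(x)$. □

## 3 Concavity and recession directions

The next statement is Theorem 1 of Bianchi et al. (2009). Their standing assumptions that $Y$ is regular with a countable local base, and that $\operatorname{int}K\neq\emptyset$, will not be used.

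**Theorem 1** *Assume that*

- (i) *$S$ is nonempty and bounded;*
- (ii) *$\phi$ is upper Hausdorff continuous and has closed values;*
- (iii) *$f(s,z)\neq0$ for all $s\in S$ and $z\in D\setminus S$;*
- (iv) *$f(\cdot,z)$ is $K$-upper continuous and $K$-concave for each $z\in D$;*
- (v) *$\{f(x_n,z)\}$ is bounded for each maximizing sequence $\{x_n\}$ and each $z\in D$.*

*Then (VEP) is M-well-posed.*

*Proof* Let $\{x_n\}$ be maximizing. By (ii), Proposition 1 with $T=\phi$ and $y=0$, and (1.1), every convergent subsequence has its limit in $S$. It therefore suffices to show that $\{x_n\}$ is bounded.

Suppose it is not. Passing to a subsequence, we may assume that $t_n=1/\|x_n\|$ lies in $(0,1]$, that $t_n\to0$, and that $t_nx_n$ converges to a unit vector $d$. Let $s\in S$ be arbitrary. The points $s_n=(1-t_n)s+t_nx_n\in D$ converge to $s+d$, so $s+d\in D$. For any $z\in D$, concavity gives

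$$(1-t_n)f(s,z)+t_nf(x_n,z)\in f(s_n,z)-K,$$

and the left-hand side tends to $f(s,z)$ by (v). By Remark 1, Proposition 1 applies to $T=f(\cdot,z)-K$ and yields

$$f(s,z)\in f(s+d,z)-K. \tag{3.1}$$

For $z=s+d$ this reads $f(s,s+d)\in-K$. As $s$ is a solution, $f(s,s+d)=0$, and so $s+d\in S$ by (iii). Hence $S+d\subseteq S$, which is impossible for a nonempty bounded set. □

Let us compare this with the original argument. There, one shows that the boundary of $S+\varepsilon B$ is compact and disjoint from $S$, defines the crossing parameters as suprema, proves by a norm estimate that they tend to $1$, and extracts a convergent sequence of crossing points. Here the weights $t_n$ and the limit $s+d$ are explicit, so the single extraction of $d$ replaces these steps. The original proof also contains two separation arguments in $Y$, one for $\phi$ and one for $f$. Both are replaced by Proposition 1.

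**Remark 2** The proof that maximizing sequences are bounded does not use (ii). It therefore also settles the unbounded case in Theorems 2 and 3 of Bianchi et al. (2009). The hypotheses of the former imply (i) and (iii)–(v). Those of the latter imply (i), (iv), (v), and $f(s,z)\neq0$ for $s\in S$ and $z\in D\setminus\operatorname{cl}S$. In this case the proof gives $S+d\subseteq\operatorname{cl}S$, hence $\operatorname{cl}S+d\subseteq\operatorname{cl}S$, which again contradicts (i).

## 4 Pointedness and well-posedness

Relation (3.1) holds for every $z\in D$, although only $z=s+d$ was needed. If $K$ is pointed, that is, $K\cap(-K)=\{0\}$, the other choices of $z$ make (iii) superfluous.

**Theorem 2** *If $K$ is pointed and conditions (i), (ii), (iv) and (v) of Theorem 1 hold, then (VEP) is M-well-posed.*

*Proof* In the proof of Theorem 1, condition (iii) served only to deduce $s+d\in S$ from (3.1). Suppose that $s+d\notin S$, and choose $z\in D$ with $f(s+d,z)\in-K_0$. Pointedness gives $K_0+K\subseteq K_0$, so (3.1) implies $f(s,z)\in-K_0$. This contradicts $s\in S$. □

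Theorem 2 covers simple problems to which Theorem 1 does not apply.

**Example 1** Let $Y=\mathbb{R}$, $D=K=[0,+\infty)$ and $f(x,z)=x(z-x)$. Then $\phi(x)=\{-x^2\}$, $S=\{0\}$, and the maximizing sequences are those tending to $0$. Conditions (i), (ii), (iv) and (v) hold, whereas (iii) fails because $f(0,\cdot)\equiv0$.

We close by showing that, without pointedness, (iii) cannot be deleted from Theorem 1.

**Example 2** Let $Y=\mathbb{R}^3$, $K=\mathbb{R}^2_+\times\mathbb{R}$, $D=[0,1]\times[0,+\infty)$ and $\rho(b)=b/(1+b^2)$. For $x=(a,b)$ and $z=(a',b')$ in $D$, put

$$f(x,z)=\Big(a'-a,\ \ a-a',\ \ \sin(b'-b)\,\max\{0,\ \rho(b)-|a'-a|\}\Big).$$

This function vanishes on the diagonal, is bounded and continuous, and its first two components are affine in $x$. Since $K$ places no restriction on the third component, (iv) and (v) hold.

Two values of $f(x,\cdot)$ differ by an element of $K$ exactly when they have the same first component. A value is therefore minimal if and only if it is the only one with its first component, and so

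$$\phi(a,b)=\{(t,-t,0):\ -a\le t\le1-a,\ \ |t|\ge\rho(b)\}.$$

This map has a closed graph and its values lie in a fixed compact set, which gives (ii). By (1.1), $S=[0,1]\times\{0\}$, so (i) holds as well.

Now take $x_n=(0,n)$. The points $(\rho(n),-\rho(n),0)\in\phi(x_n)$ tend to $0$, so $\{x_n\}$ is maximizing, while $\operatorname{dist}(x_n,S)=n$. Thus (VEP) is not M-well-posed.

## References

Ansari QH, Flores-Bazán F (2006) Recession methods for generalized vector equilibrium problems. J Math Anal Appl 321:132–146

Bianchi M, Kassay G, Pini R (2009) Well-posedness for vector equilibrium problems. Math Meth Oper Res 70:171–182

Deng S (2003) Coercivity properties and well-posedness in vector optimization. RAIRO Oper Res 37:195–208

Lee GM, Bu IJ (2006) On vector equilibrium problem with multifunctions. Taiwanese J Math 10:399–407

Lin Y-C (2013) Well-posedness for generalized set equilibrium problems. Abstr Appl Anal 2013, Article ID 419053

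Miglierina E, Molho E (2003) Well-posedness and convexity in vector optimization. Math Meth Oper Res 58:375–385

Rockafellar RT (1970) Convex analysis. Princeton University Press, Princeton
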